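# Noise or Diversity: The Minimax Regret of Sparse High-Dimensional Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic regret bounds for sparse dynamic pricing are multiplied by two factors: an inverse restricted eigenvalue $1/\phi^2$, and a noise constant that can be exponentially large or infinite. We determine the true cost of both. For $s$-sparse valuations in the unit $\ell_1$-ball, Gaussian noise of any level $\sigma\in[0,1]$, and $d\ge T\ge5s^2$, the minimax regret is, up to logarithmic factors,
$$s+\min\Big\{\frac{s}{\phi^2},\ \frac{\sqrt s}{\sigma},\ s^{1/4}\sqrt T\Big\}.$$
The two costs enter through a minimum. Either enough noise or enough feature diversity gives polylogarithmic regret, and without both the regret is polynomial. For general log-concave noise, the role of $\sigma$ passes to the probability that the optimal price is rejected. In particular, known uniform noise can force $\sqrt T$ regret where Gaussian noise of the same variance allows polylogarithmic regret. Our rejection-floor pricing policy (`RFP`) has an always-valid guarantee under adversarial contexts and log-concave martingale-difference noise, with no steepness, flatness or eigenvalue condition. The lower bound uses i.i.d. contexts and an exact embedding of many rare price premiums into one sparse vector.

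## 1 Introduction

An online seller may record thousands of attributes per product, expect only a few to matter, and learn only whether each posted price was accepted. In the standard model, the market value is a noisy linear function of $d$ features. The coefficient vector has at most $s$ nonzero entries and $\ell_1$-norm at most $W$, and the noise law is known and log-concave.

Javanmard and Nazerzadeh (2019) obtained regret $O(s\log d\log T)$ in this model. Wang, Wang, Sun and Cheng (2020) asked for guarantees that survive dependent noise, non-i.i.d. contexts and data-dependent stopping. The bound they state has the form
$$\frac{u_W^2}{l_W^2}\cdot\frac1{\phi^2}\cdot s\log d\,\log T. \tag{1}$$
Here $\phi^2$ is a restricted eigenvalue of the contexts. For the noise distribution function $F$, the *steepness* $u_W$ bounds the slopes of $\log F$ and $\log(1-F)$ from above, and the *flatness* $l_W$ bounds their curvature from below.

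The first two factors in (1) are usually treated as constants, yet they decide whether the bound says anything. The first is exponential in $W^2/\sigma^2$ for Gaussian noise, and it is infinite or undefined for Laplace and uniform noise. The second is infinite as soon as two features coincide. This leaves a basic question: *in which markets does sparsity make pricing easy, and what is the regret in the others?*

### 1.1 Our contributions

We take $W=1$ throughout. For general $W$, replace $\sigma$ by $\sigma/W$ and multiply the regret by $W$.

1. Conceptually, we identify the property of the noise that governs regret. It is the *rejection rate* $q$, the probability that a customer declines the optimal price. A seller can discover that a product is underpriced only by noticing that expected rejections fail to occur. Thus $q$ measures how much exploration the market provides for free.

2. Methodologically, we propose `RFP`, which keeps its predicted rejection probability above a decreasing floor. Up to logarithms, its regret is at most $s+\min\{\sqrt s/q,\ s^{1/4}\sqrt T\}$, simultaneously for all $T$ and for arbitrary adaptive contexts (Theorem 1). A Lasso initialization gives regret $s/\phi^2$, up to logarithms, at every Gaussian noise level (Theorem 2).

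3. Theoretically, we prove matching lower bounds (Theorem 3). For Gaussian noise this determines the minimax regret jointly in sparsity, horizon, noise level and restricted eigenvalue (Theorem 4). It includes the rate $s^{1/4}\sqrt T$ for noiseless sparse pricing.

The results are statistical. `RFP` aggregates a countable family of experts and is not computationally efficient. We do not optimize logarithmic factors.

### 1.2 Related literature

**Dynamic pricing with a known noise law.** Javanmard and Nazerzadeh (2019) and Wang et al. (2020) need both a well-conditioned design and bounded noise constants. Xu and Wang (2021) remove the design condition at regret $O(d\log T)$, and they point out that the constants in this line of work explode as the noise shrinks. When the noise law is unknown, polynomial regret arises from learning the demand curve (Chai et al., 2026; Xu and Wang, 2026). Our lower bounds hold with that curve fully known.

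**Noiseless pricing and one-sided feedback.** Cohen, Lobel and Paes Leme (2020) and Liu, Paes Leme and Schneider (2021) study noiseless pricing with regret polynomial in $d$. The latter exploit sparsity under the symmetric loss. They also show that entropy bounds fail for the pricing loss, already for one-sparse valuations, so the qualitative hardness of the noiseless sparse problem is due to them. The underlying obstacle is that of apple tasting (Helmbold, Littlestone and Long, 2000). To our knowledge, the minimax rate and its dependence on noise and design were unknown.

**Always-valid aggregation.** Sparsity priors remove design conditions in online regression (Gerchinovitz, 2013). Our fixed-point step is the aggregation of second-guessing experts of Chernov et al. (2010). Our experts use least favorable alternatives, as in Huber (1965), and Maurey's approximation (Pisier, 1981). Time-uniformity comes from Ville's inequality (see Howard et al., 2020). Bounding regret through a Hellinger-type divergence is familiar from contextual bandits (Foster and Krishnamurthy, 2021). The main new ingredients are the pricing inequality of Lemma 1, its use across scales, and the embedding of Lemma 3.

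## 2 Sparse dynamic pricing problems

Section 2.1 gives the market model and Section 2.2 defines the rejection rate. The letters $c,C$ denote positive universal constants, and a positive number divided by zero is $+\infty$.

### 2.1 Market value model

In round $t$ the seller sees a context $x_t\in[-1,1]^d$, posts a price $p_t\in\mathbb R$, and observes whether $p_t\le v_t$. A sale earns $p_t$. The market value is
$$v_t=\mu_t+\eta_t,\qquad \mu_t=\langle\theta_0,x_t\rangle,\qquad \theta_0\in\Omega=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}.$$

A noise law is *admissible* if it has mean zero, has standard deviation at most one, and either has a log-concave density or is the point mass at zero. We write $F(z)=\mathbb P(\eta<z)$.

Together with $x_t$, the seller is told an admissible law $F_t$. Let $\mathcal H_{t-1}$ contain $x_t$, $F_t$ and everything that happened before round $t$. Given $\mathcal H_{t-1}$, the noise $\eta_t$ has law $F_t$ and is independent of the seller's fresh randomization. Both $x_t$ and $F_t$ may be chosen adversarially in response to the past.

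### 2.2 Optimal price and rejection rate

For a product with mean value $u$, define
$$\mathrm{rev}(p;u)=p\,(1-F(p-u)),\qquad R(u)=\sup_p\mathrm{rev}(p;u),\qquad \mathrm{gap}(p;u)=R(u)-\mathrm{rev}(p;u).$$

Suppose $F$ has a density $f$. Let $Q=F^{-1}$, with $Q(0)$ and $Q(1)$ the endpoints of the support, and put $M(\pi)=(1-\pi)/f(Q(\pi))$. Both $F$ and $1-F$ are log-concave (Bagnoli and Bergstrom, 2005). Equivalently, on $(0,1)$,
$$M(\pi)\ \text{is nonincreasing},\qquad \frac{\pi}{1-\pi}M(\pi)\ \text{is nondecreasing}. \tag{2}$$

As in Bulow and Roberts (1989), we index prices by quantiles. The price $u+Q(\pi)$ is rejected with probability $\pi$ and earns
$$\psi_u(\pi)=(u+Q(\pi))(1-\pi),\qquad \psi_u(1)=0.$$
Prices outside $[u+Q(0),u+Q(1)]$ do no better than the nearer endpoint.

The derivative $\psi_u'=M-Q-u$ is continuous and strictly decreasing. Hence $\psi_u$ has a unique maximizer in $[0,1]$, which is continuous and nonincreasing in $u$. It can equal $0$ or $1$ only if that endpoint of the support is finite.

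**Definition 1.** The **rejection rate** $q_F(u)$ is the maximizer of $\psi_u$. The optimal price is $g(u)=u+Q(q_F(u))$. For zero noise and $u>0$, set $q_F(u)=0$ and $g(u)=u$.

The function $g$ is continuous and nondecreasing, because it equals $M\circ q_F$ where $0<q_F<1$ and has slope one elsewhere. The function $R$ is nondecreasing and 1-Lipschitz, because it is a maximum of affine functions with slopes in $[0,1]$.

**Example 2.1.** Let $u\in[1/2,1]$. For $N(0,\sigma^2)$ noise, Appendix D shows that
$$\frac{c\,\sigma}{\sqrt{\log(e/\sigma)}}\le q_F(u)\le C\sigma. \tag{3}$$
For logistic and Laplace noise, the equation $M(q_F(u))=g(u)$ gives $q_F(u)\asymp\sigma$. For uniform noise on $[-w,w]$ we have $\psi_u'(0+)=3w-u$, so $q_F(u)=0$ whenever $w\le1/6$.

## 3 Evaluating a pricing policy

We use a pathwise criterion for continuous monitoring and a minimax criterion for optimality.

**Definition 2.** The **regret process** is
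$$\mathrm{Regret}(T)=\sum_{t\le T}\Big(R_t(\mu_t)-\mathbb E\big[p_t\mathbf 1\{p_t\le v_t\}\mid\mathcal H_{t-1}\big]\Big),$$
where $R_t$ is computed under $F_t$. A bound is **always valid** at level $\alpha$ if, with probability at least $1-\alpha$, it holds for every $T$. It then also holds at any random horizon.

**Definition 3.** For a context law with $\Sigma=\mathbb E[xx^\top]$, write $\|\nu\|_\Sigma^2=\nu^\top\Sigma\nu$. Let
$$\mathcal C=\{\nu:\ \|\nu_{J^c}\|_1\le3\|\nu_J\|_1\text{ for some }|J|\le s\}.$$
The **restricted eigenvalue** is $\phi^2(\Sigma)=\inf_{0\ne\nu\in\mathcal C}\|\nu\|_\Sigma^2/\|\nu\|_2^2\in[0,1]$.

**Definition 4.** The **minimax regret** is
$$\mathcal R(F,\phi)=\inf_{\text{policies}}\ \sup\ \mathbb E\,\mathrm{Regret}(T).$$
The supremum is over $\theta_0\in\Omega$ and i.i.d. contexts with $\phi^2(\Sigma)\ge\phi^2$. The noise is i.i.d. with law $F$, independent of the contexts. The policy may know $T,d,s,F,\phi$. Taking $\phi=0$ imposes no design condition.

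## 4 The `RFP` algorithm and `ZLASSO` procedure

Section 4.1 presents the policy for arbitrary contexts. Section 4.2 presents an initialization that exploits feature diversity.

### 4.1 `RFP` algorithm

The policy takes a sparsity level $s$, a center $\bar\theta$ and a radius $r\in(0,1]$. The default is $\bar\theta=0$ and $r=1$. Its **rejection floor** is
$$\rho_t=\min\Big\{\frac14,\ \frac1t+\sqrt{\frac\kappa t}\Big\},\qquad \kappa=r\sqrt s .$$

An *expert* is a triple $i=(k,m,\beta)$, where $k,m\ge1$ are integers, $\beta\in m^{-1}\mathbb Z^d$ and $\|\beta\|_1\le1$. Its initial weight is
$$w_{i,1}=\tfrac14\,2^{-k}m^{-2}(4dm)^{-\|\beta\|_0}.$$
For each $m$, at most $(2dm)^j$ vectors $\beta$ have $j$ nonzero entries, so $\sum_iw_{i,1}\le1$.

**Algorithm 1: Rejection-Floor Pricing (`RFP`).** For $t=1,2,\dots$:

1. **Query.** Receive $x_t$ and $F_t$. Put $\omega_t=(10t)^{-2}$. If $F_t$ has standard deviation below $\omega_t$, draw $\zeta_t$ uniformly from $[-2\omega_t,2\omega_t]$. Otherwise set $\zeta_t=0$. Let $\tilde F_t$ be the law of $\eta_t+\zeta_t$, with quantile function $\tilde Q_t$.

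2. **Advice.** Let $\mathcal A_t$ be the interval $\langle\bar\theta,x_t\rangle\pm r$, with endpoints clipped to $[-1,1]$. Expert $i$ announces the interval $I_{i,t}=\langle\bar\theta+r\beta,x_t\rangle\pm r2^{-k}$, with endpoints clipped to $\mathcal A_t$.

3. **Forecast.** For a candidate mean value $a\in\mathcal A_t$, let $u_{i,t}(a)$ be the point of $I_{i,t}$ nearest to $a$, and set
$$\hat\pi_t(a)=\max\{q_{\tilde F_t}(a),\rho_t\},\qquad P_t(a)=a+\tilde Q_t(\hat\pi_t(a)),\qquad \pi_{i,t}(a)=\tilde F_t\big(P_t(a)-u_{i,t}(a)\big).$$
Let $a_t$ be the smallest solution of
$$\sum_iw_{i,t}\big(\pi_{i,t}(a)-\hat\pi_t(a)\big)=0. \tag{4}$$
From now on, an omitted argument means evaluation at $a_t$.

4. **Pricing.** Post $p_t=P_t-\zeta_t$.

5. **Update.** Set $w_{i,t+1}=w_{i,t}\ell_{i,t}$. Here $\ell_{i,t}=\pi_{i,t}/\hat\pi_t$ after a rejection and $\ell_{i,t}=(1-\pi_{i,t})/(1-\hat\pi_t)$ after a sale. If $\hat\pi_t=1$, set $\ell_{i,t}=1$.

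The law $\tilde F_t$ is admissible and has a density, since convolution preserves log-concavity. The left side of (4) is continuous in $a$, nonpositive at the left end of $\mathcal A_t$ and nonnegative at the right end. So a solution exists. Equation (4) also implies that the total weight is unchanged after either outcome.

### 4.2 Zooming Lasso procedure

A price with a random offset yields an unbiased estimate of the market value. If the offset is spread evenly over all scales, the error of this estimate is proportional to the current residual, and repeated Lasso fits converge geometrically. Adaptive thresholds serve a similar purpose in one-bit compressed sensing (Baraniuk et al., 2017).

**Definition 5 (`ZLASSO`).** Let $\sigma$ be the standard deviation of the noise. For universal constants $C_0,C_1$, set
$$L=\log(edT),\qquad b=\max\{\sigma(1+2\log T),\,1/T\},\qquad n=\lceil C_0sL^3/\phi^2\rceil .$$
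Let $J\ge0$ be the least integer with $2^{-J}\le b$, and start from $\hat\theta_0=0$. Stage $j=0,\dots,J-1$ uses $n$ fresh rounds.

1. Draw $\xi_t$ with density $1/\{\Lambda(|\xi|+b)\}$ on $[-2-b,\,2+b]$, where $\Lambda=2\log(2+2/b)$. Post $\langle\hat\theta_j,x_t\rangle+\xi_t$.
2. Form $Z_t=\Lambda(|\xi_t|+b)\big(\mathbf 1\{\text{sale}\}-\mathbf 1\{\xi_t\le0\}\big)$ and $Y_t=\langle\hat\theta_j,x_t\rangle+Z_t$.
3. With $\lambda_j=C_1L^{3/2}n^{-1/2}2^{-j}$, compute
$$\hat\theta_{j+1}\in\arg\min_{\|\theta\|_1\le1}\ \frac1{2n}\sum_t(Y_t-\langle\theta,x_t\rangle)^2+\lambda_j\|\theta\|_1 .$$

Finally, let $\bar\theta$ keep the $s$ entries of $\hat\theta_J$ that are largest in magnitude, and put $r=8b\sqrt s/\phi$. If $r>1$, use $(\bar\theta,r)=(0,1)$ instead. Start `RFP` with inputs $(2s,\bar\theta,r)$.

## 5 Always-valid regret and minimax optimality

Section 5.1 explains the design of `RFP`. Section 5.2 gives the upper bounds, Section 5.3 the lower bounds, and Section 5.4 the minimax rates. The remaining proofs are in the appendices.

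### 5.1 Design principle

Write the squared Hellinger distance between Bernoulli laws as
$$H(\pi,\pi')=1-\sqrt{\pi\pi'}-\sqrt{(1-\pi)(1-\pi')}.$$
The first lemma says that lost revenue is repaid in information at a rate that does not depend on the noise law. The only exceptions are the cost of the floor and large underestimates.

**Lemma 1 (Revenue–information inequality).** *Let $F$ be admissible with a density, let $\rho\in(0,1/4]$, and let $a,\mu\in[-1,1]$. Put $\hat\pi=\max\{q_F(a),\rho\}$, $p=a+Q(\hat\pi)$ and $\pi=F(p-\mu)$. Then $p\in[-1,5]$ and*
$$\mathrm{gap}(p;\mu)\le C\,H(\hat\pi,\pi)+C\rho\,\mathbf 1\{q_F(a)<\rho\}+(\mu-a)\mathbf 1\{\mu-a>40\hat\pi\}. \tag{5}$$
*Moreover, if $a+20\hat\pi\le u\le1$, then*
$$H\big(\hat\pi,F(p-u)\big)\ge\hat\pi/6. \tag{6}$$

**Lemma 2 (Always-valid information bound).** *With probability at least $1-\alpha$, the following holds for every expert $i$ and every $T$ such that $\mu_t\in I_{i,t}$ for all $t\le T$:*
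$$\sum_{t\le T}H(\hat\pi_t,\pi_{i,t})\le\tfrac32\log(1/w_{i,1})+\log(1/\alpha).$$

By (6), an underestimate of size $\epsilon$ is detected by an expert whose accuracy is only of order $\epsilon$. Such an expert needs about $\min\{s,\epsilon^{-2}\}$ nonzero coordinates. These errors therefore cost about $\epsilon\min\{s,\epsilon^{-2}\}/q\le\sqrt s/q$ in total. A single fine scale would give $s/q$.

### 5.2 Regret upper bounds

**Theorem 1 (Always-valid regret without design conditions).** *Suppose $\|\theta_0\|_1\le1$, $\|\theta_0-\bar\theta\|_1\le r$ and $\|\theta_0-\bar\theta\|_0\le s$. Suppose also that $q_{F_t}(1)\ge q\ge0$ for all $t$. Then, with probability at least $1-\alpha$, `RFP` satisfies, for all $T\ge1$,*
$$\mathrm{Regret}(T)\le C\log^{3/2}\!\Big(\frac{edT}{\alpha}\Big)\Big(s+\min\Big\{\frac{r\sqrt s}{q},\ \sqrt r\,s^{1/4}\sqrt T\Big\}\Big).$$

The default inputs cover every $\theta_0\in\Omega$. The policy does not use $q$, $T$ or $\alpha$.

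**Remark 1 (Comparison with (1)).** For Gaussian, logistic and Laplace noise, the regret is of order $s$, up to logarithms, whenever $\sigma\ge s^{-1/2}$. This holds for arbitrary contexts.

**Theorem 2 (Regret under feature diversity).** *In the setting of Definition 4, with $\phi>0$ and $T\ge2$, `ZLASSO` followed by `RFP` satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le CL^5\,\frac{s}{\phi^2}\Big(1+\frac{\sigma}{\max\{q_F(1),1/T\}}\Big).$$

By (3), the last factor is at most $C\sqrt L$ for Gaussian noise of every level, including zero.

### 5.3 Regret lower bounds

The hard market has many product types, a few of which carry a small premium. Testing a type costs a rejection, while ignoring it may forfeit the premium on every visit.

If each premium used its own coordinate, $s$ premiums could have size only $1/s$. The next lemma achieves size about $1/\sqrt s$. It stores the premiums in a dense random sketch and cancels the errors of the sketch exactly with a few sparse coordinates. The sketch is the classical low-rank approximation of the identity matrix (see Alon, 2009).

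**Lemma 3 (Exact sparse embedding).** *Let $s\ge3$, $m=\lfloor(s-1)/2\rfloor$ and $n=Km$, where $K\ge1$ is an integer and $1+m+n\le d$. There are a number $\Delta\in[c/\sqrt{s\log d},\,1/4]$ and a context law with the following properties.*

1. *The law draws each of $n$ types $x^{(1)},\dots,x^{(n)}$ with probability $1/(2n)$, and otherwise draws a "neutral" context.*
2. *For each $A\subseteq[n]$ with $|A|\le m$, some $\theta_A\in\Omega$ satisfies $\langle\theta_A,x^{(j)}\rangle=\frac34+\Delta\mathbf 1\{j\in A\}$ for all $j$. The mean values of neutral contexts do not depend on $A$.*
3. *$\phi^2(\Sigma)\ge c/(K\log d)$.*

**Theorem 3 (Lower bounds).** *Let $3\le s\le d$ and $\phi\in[0,1]$.*

*(i) For every admissible $F$,*
$$s+\mathcal R(F,\phi)\ge\frac{c}{\log d}\,\min\Big\{d,\ \frac s{\phi^2},\ \frac{\sqrt s}{q_F(1/2)},\ s^{1/4}\sqrt T\Big\}.$$

*(ii) If $F=N(0,\sigma^2)$ with $\sigma\in[0,1]$, and $T\ge5s^2$, then $\mathcal R(F,\phi)\ge cs/\log(es)$.*

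*Both bounds hold even if the seller knows the context law.*

### 5.4 Minimax regret

**Theorem 4 (Minimax rates).** *Let $3\le s\le d$ and $L=\log(edT)$.*

*(i) Let $F=N(0,\sigma^2)$, $\sigma,\phi\in[0,1]$ and $T\ge5s^2$. Put*
$$\Psi=\min\Big\{\frac s{\phi^2},\ \frac{\sqrt s}{\sigma},\ s^{1/4}\sqrt T\Big\}.$$
*If $d\ge\Psi$, which holds in particular when $d\ge T$, then*
$$cL^{-2}(s+\Psi)\le\mathcal R(F,\phi)\le CL^6(s+\Psi).$$

*(ii) For every admissible $F$ and $d\ge s^{1/4}\sqrt T$,*
$$\frac cL\min\Big\{\frac{\sqrt s}{q_F(1/2)},\,s^{1/4}\sqrt T\Big\}-s\ \le\ \mathcal R(F,0)\ \le\ CL^{3/2}\Big(s+\min\Big\{\frac{\sqrt s}{q_F(1)},\,s^{1/4}\sqrt T\Big\}\Big).$$

*Proof.* The prices of `RFP` are bounded, so Theorem 1 with $\alpha=1/(2T)$ bounds the expected regret. Together with Theorem 3(i), this gives (ii).

For the upper bound in (i), use the better of Theorems 1 and 2. If $\sigma\ge1/T$, then (3) gives $q_F(1)\ge c\sigma/\sqrt L$. If $\sigma<1/T$, the term $\sqrt s/\sigma$ can be dropped from $\Psi$.

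For the lower bound, Theorem 3 and (3) give $s+\mathcal R\ge c\Psi/L$ and $s\le CL\,\mathcal R$. ∎

For Gaussian noise and $\phi=0$ there are three regimes. A positive restricted eigenvalue caps each rate at $s/\phi^2$.

| Noise level | Minimax regret, up to logarithms |
|---|---|
| $\sigma\ge s^{-1/2}$ | $s$ |
| $s^{1/4}T^{-1/2}\le\sigma\le s^{-1/2}$ | $\sqrt s/\sigma$ |
| $\sigma\le s^{1/4}T^{-1/2}$ | $s^{1/4}\sqrt T$ |

**Remark 2 (Variance does not determine regret).** Take $\phi=0$, $d\ge T$ and $T$ large. Uniform noise on $[-1/6,1/6]$ has minimax regret $s^{1/4}\sqrt T$ up to logarithms, the same as no noise at all. Gaussian noise of the same variance has regret $O(sL^{3/2})$.

**Remark 3 (What is not settled).** The bounds in Theorem 4(ii) match, up to logarithms and an additive term of order $s$, when $q_F(1/2)$ and $q_F(1)$ are comparable. This covers every law in Example 2.1. For $\phi>0$ and laws with $\sigma\gg q_F(1)$, such as narrow uniform laws, Theorems 2 and 3 leave a gap. We do not determine the rates attainable in polynomial time.

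## Appendix A Proof of Theorem 1

We use three standard facts about a log-concave density with mean zero and variance $\sigma^2$ (Lovász and Vempala, 2007, Section 5):
$$1/e\le F(0)\le1-1/e,\qquad \|f\|_\infty\le1/\sigma,\qquad \mathbb P(|\eta|>z\sigma)\le e^{1-z}. \tag{7}$$

### A.1 Proof of Lemma 1

*Price range.* By (7), $R(1)\ge\mathrm{rev}(1;1)\ge1/e$. For $p'\ge5$, Chebyshev's inequality gives $\mathrm{rev}(p';1)\le p'/(p'-1)^2<1/e$. Hence $g\le5$ on $[-1,1]$. If $\hat\pi=\rho$, then $p\le a\le1$ by (7). So $g(a)\le p\le5$ in all cases.

If $\hat\pi=1$, no price earns positive revenue at mean value $a$, so $p=a+Q(1)\in[-1,0]$. If $\hat\pi<1$, then $\psi_a'(\hat\pi)\le0$, which means
$$0<M(\hat\pi)\le p,\qquad\text{with } M(\hat\pi)=p\text{ when }\hat\pi=q_F(a). \tag{8}$$

*Proof of (6).* Here $\hat\pi\le1/10$. By (8), the value of $F/f$ at $Q(\hat\pi)$ is $M(\hat\pi)\hat\pi/(1-\hat\pi)\le10\hat\pi$. Concavity of $\log F$ gives
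$$F(p-u)\le\hat\pi\,e^{-(u-a)/(10\hat\pi)}\le e^{-2}\hat\pi .$$
So the squared Hellinger distance is at least $\frac12(1-1/e)^2\hat\pi\ge\hat\pi/6$.

*Proof of (5).* Write $H=H(\hat\pi,\pi)$.

**Case 1: $1-\hat\pi\le(1-\pi)/2$.** Then $1-\pi\le24H$. If $\pi=1$, then $\hat\pi=1$ and even the price $p\le0$ never sells, so the gap is zero. Otherwise $\pi<\hat\pi$, so $\mu>a$. Also $\hat\pi\ge1/2$, so $p=g(a)\le g(\mu)$. It follows that $R(\mu)\le5(1-\pi)$, while $\mathrm{rev}(p;\mu)\ge-(1-\pi)$. The gap is at most $144H$.

Outside Case 1 we have $\hat\pi<1$, so (8) applies.

**Case 2: Case 1 fails and $\pi\le\hat\pi/2$.** Then $\mu>a$ and $\hat\pi\le24H$. We have $R(\mu)\le R(a)+\mu-a\le p+\mu-a$ and $\mathrm{rev}(p;\mu)\ge p-5\hat\pi$. Therefore
$$\mathrm{gap}(p;\mu)\le45\hat\pi+(\mu-a)\mathbf 1\{\mu-a>40\hat\pi\}.$$

**Case 3: Cases 1 and 2 fail and $\hat\pi=q_F(a)$.** Since $q_F$ is nonincreasing and $g$ is nondecreasing, $q_F(\mu)=F(g(\mu)-\mu)$ lies between $\hat\pi$ and $\pi$. Suppose $\pi<1$. Concavity of $\psi_\mu$ and (8) give
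$$\mathrm{gap}(p;\mu)\le|\pi-\hat\pi|\,|\psi_\mu'(\pi)|=|\pi-\hat\pi|\,|M(\pi)-M(\hat\pi)|.$$
By (2), the ratio $M(\pi)/M(\hat\pi)$ lies between $1$ and $\hat\pi(1-\pi)/\{\pi(1-\hat\pi)\}$. Thus
$$\mathrm{gap}(p;\mu)\le p\,\frac{(\pi-\hat\pi)^2}{\pi(1-\hat\pi)}.$$
This also holds for $\pi=1$, where the gap is $R(\mu)\le R(a)=p(1-\hat\pi)$.

Factoring differences of squares gives $(\pi-\hat\pi)^2\le4H\min\{\pi+\hat\pi,\,2-\pi-\hat\pi\}$. The larger of these two numbers is at least one. Since Cases 1 and 2 fail,
$$(\pi-\hat\pi)^2\le4H(\pi+\hat\pi)(2-\pi-\hat\pi)\le36H\,\pi(1-\hat\pi).$$
The gap is at most $180H$.

**Case 4: Cases 1 and 2 fail and $\hat\pi=\rho>q_F(a)$.** If $p\ge g(\mu)$, then $R(\mu)\le p$, and the gap is at most $5\pi\le10\rho+20H$. If $p<g(\mu)$, then $\mu>a$ and $\rho/2<\pi\le q_F(\mu)\le\rho$. Concavity, (2) and (8) bound the gap by $\rho M(\pi)\le\frac83\rho M(\rho)\le14\rho$. ∎

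### A.2 Proof of Lemma 2

Let $\pi_t=\tilde F_t(P_t-\mu_t)$ be the true rejection probability. Fix an expert $i$ and a round in which $w_{i,t}>0$ and $\mu_t\in I_{i,t}$. Then $u_{i,t}$ lies between $a_t$ and $\mu_t$, so $\pi_{i,t}$ lies between $\hat\pi_t$ and $\pi_t$. We claim that $\ell_{i,t}>0$ almost surely and
$$\mathbb E[\ell_{i,t}^{-1/2}\mid\mathcal H_{t-1}]\le1-H(\hat\pi_t,\pi_{i,t}). \tag{9}$$

If $\hat\pi_t=1$, then (4) forces $\pi_{i,t}=1$ and the claim is trivial. Otherwise $0<\hat\pi_t<1$. If $\pi_{i,t}\in\{0,1\}$, then $\pi_t=\pi_{i,t}$ and (9) is an equality. In the remaining case the left side of (9) is
$$\pi_t\sqrt{\frac{\hat\pi_t}{\pi_{i,t}}}+(1-\pi_t)\sqrt{\frac{1-\hat\pi_t}{1-\pi_{i,t}}}.$$
This is affine in $\pi_t$, and it equals the right side of (9) at $\pi_t=\pi_{i,t}$. Its slope has the sign of $\hat\pi_t-\pi_{i,t}$, and $(\hat\pi_t-\pi_{i,t})(\pi_t-\pi_{i,t})\le0$. This proves (9).

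Consider the product $\prod_t\ell_{i,t}^{-1/2}\exp H(\hat\pi_t,\pi_{i,t})$, frozen just before the first round with $\mu_t\notin I_{i,t}$. By (9) it is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $1/(\alpha w_{i,1})$ with probability at most $\alpha w_{i,1}$. Take a union bound over $i$. Conservation of total weight gives $\prod_{t\le T}\ell_{i,t}\le1/w_{i,1}$, and taking logarithms finishes the proof. ∎

### A.3 Summing over scales

Put $L_\alpha=\log(edT/\alpha)$. Work on the event of Lemma 2 and fix any $T$.

*Step 1: the perturbation $\zeta_t$.* The optimal revenue under $\tilde F_t$ is at least that under $F_t$ minus $2\omega_t$, as one sees by lowering the optimal price by $2\omega_t$. The payment differs from $P_t$ by at most $2\omega_t$. So computing all gaps under $\tilde F_t$ at the prices $P_t$ understates the regret by at most $4\sum_t\omega_t\le1$. By (7) and the choice of $\zeta_t$, the density of $\tilde F_t$ is at most $100t^2$.

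Every admissible law with standard deviation $\sigma$ satisfies
$$(1-\sigma^{2/3})^2\le R(1)\le1-q_F(1)+\sigma.$$
The lower bound uses the price $1-\sigma^{2/3}$ and Chebyshev's inequality. The upper bound holds because a payment never exceeds the buyer's value. Hence $q_F(1)\le3\sigma^{2/3}$, and in perturbed rounds $q\le3\omega_t^{2/3}\le\rho_t$.

Consequently, in every round $t\le T$,
$$\hat\pi_t\ge\bar q:=\max\{q,\rho_T\},$$
and the floor can be active only if $\rho_t\ge q$.

*Step 2: accurate experts.* Let $\beta_0=(\theta_0-\bar\theta)/r$. Draw $m$ independent vectors, each equal to $\mathrm{sign}(\beta_{0,j})e_j$ with probability $|\beta_{0,j}|$ and to zero otherwise. Let $\beta$ be their average. For every $x\in[-1,1]^d$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle\beta-\beta_0,x\rangle|>\epsilon\big)\le2e^{-m\epsilon^2/2}. \tag{10}$$

Let $k_*=\lceil3\log_2(2T)\rceil$. For $1\le k\le k_*$, take $\epsilon=2^{-k}$ and $m=\lceil2\cdot4^k\log(4T)\rceil$. A union bound over the realized contexts shows that some expert $i_k=(k,m,\beta)$ has $\mu_t\in I_{i_k,t}$ for all $t\le T$ and $\|\beta\|_0\le\min\{s,m\}$. Lemma 2 holds for all experts at once, so it applies to this data-dependent choice:
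$$\sum_{t\le T}H(\hat\pi_t,\pi_{i_k,t})\le N_k:=CL_\alpha\min\{s,\,4^kL_\alpha\}. \tag{11}$$

*Step 3: the first term of (5).* The density bound gives $|\pi_{i_{k_*},t}-\pi_t|\le200T^22^{-k_*}\le25/T$. Since $\sqrt H$ is a metric and $H(\pi,\pi')\le|\pi-\pi'|$,
$$\sum_{t\le T}H(\hat\pi_t,\pi_t)\le2N_{k_*}+50\le CsL_\alpha .$$

*Step 4: the second term.* In each round, either $\rho_t\le2/t$ or $\rho_t\le2\sqrt{\kappa/t}$. In the second case, $\rho_t\ge q$ forces $t\le4\kappa/q^2$. Hence
$$\sum_{t\le T}\rho_t\mathbf 1\{\rho_t\ge q\}\le2L_\alpha+8\min\{\kappa/q,\sqrt{\kappa T}\}.$$

*Step 5: the third term.* Both $\mu_t$ and $a_t$ lie in $\mathcal A_t$, so $\mu_t-a_t\le2r$. Rounds with $\mu_t-a_t\le4r2^{-k_*}$ contribute at most one in total. Every other contributing round satisfies, for some $2\le k\le k_*$,
$$\mu_t-a_t>40\hat\pi_t,\qquad 4r2^{-k}<\mu_t-a_t\le8r2^{-k}.$$
In such a round, $u_{i_k,t}\ge\mu_t-2r2^{-k}\ge a_t+20\hat\pi_t$. By (6) and (11), there are at most $6N_k/\bar q$ such rounds for each $k$. Their total contribution is at most
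$$\frac{48r}{\bar q}\sum_k2^{-k}N_k\le\frac{CrL_\alpha}{\bar q}\sum_k\min\{s2^{-k},2^kL_\alpha\}\le\frac{C\kappa L_\alpha^{3/2}}{\bar q}.$$
Finally, $\kappa/\bar q\le4s+\min\{\kappa/q,\sqrt{\kappa T}\}$. Adding Steps 3–5 proves Theorem 1. ∎

## Appendix B Proof of Theorem 2

For a block of $n\le T$ i.i.d. contexts, write $\|\nu\|_n^2=n^{-1}\sum_t\langle\nu,x_t\rangle^2$. The next bound is of a standard type (compare Rudelson and Vershynin, 2008). We include a proof.

**Lemma 4.** *With probability at least $1-T^{-2}$, every $\nu\in\mathbb R^d$ satisfies*
$$\|\nu\|_\Sigma^2\le C\|\nu\|_n^2+CL^3\|\nu\|_1^2/n.$$

*Proof.* Let $P$ and $P_n$ be the context law and its empirical version. For dyadic $\epsilon\in[1/T,1]$, put $m=\lceil2\epsilon^{-2}\log(2T)\rceil$. There are at most $(2d+1)^m$ averages $\beta$ of $m$ elements of $\{0,\pm e_1,\dots,\pm e_d\}$. The multiplicative Chernoff bound and a union bound show that, with the stated probability, all such $\epsilon$ and $\beta$ satisfy
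$$P(|\langle\beta,x\rangle|>2\epsilon)\le2P_n(|\langle\beta,x\rangle|>2\epsilon)+CL^2/(n\epsilon^2).$$
Given $\|\nu\|_1=1$, average this over the random $\beta$ of (10) with $\beta_0=\nu$. We obtain
$$P(|\langle\nu,x\rangle|>3\epsilon)\le2P_n(|\langle\nu,x\rangle|>\epsilon)+3/T+CL^2/(n\epsilon^2).$$
Multiply by $\epsilon^2$ and sum over $\epsilon$. For $|z|\le1$,
$$\sum_\epsilon\epsilon^2\mathbf 1\{|z|>3\epsilon\}\ge z^2/36-T^{-2},\qquad \sum_\epsilon\epsilon^2\mathbf 1\{|z|>\epsilon\}\le4z^2/3.$$
The claim follows. ∎

Each `ZLASSO` round costs at most $CL$, and $J\le CL$. So the procedure costs at most $CL^5s/\phi^2$. If $nJ\ge T$, we are done. Assume $nJ<T$.

By (7), with probability at least $1-1/T$ we have $|\eta_t|\le b$ for all $t\le T$. Let $\nu_j=\hat\theta_j-\theta_0$. We show by induction that, outside further events of probability $CT^{-2}$ per stage,
$$\nu_j\in\mathcal C,\qquad\|\nu_j\|_\Sigma\le2^{-j}. \tag{12}$$
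This is clear for $j=0$. Assume it for some $j<J$, and note that $\sigma\le b<2^{-j}$.

*Norm comparison.* Every $\nu\in\mathcal C$ satisfies
$$\|\nu\|_1\le4\sqrt s\,\|\nu\|_2\le4\sqrt s\,\|\nu\|_\Sigma/\phi. \tag{13}$$
For large $C_0$, Lemma 4 therefore gives $\|\nu\|_\Sigma\le C\|\nu\|_n$ on $\mathcal C$. The vector $\nu_j$ is independent of the new block, so Bernstein's inequality gives
$$\|\nu_j\|_n^2\le2\|\nu_j\|_\Sigma^2+CL\|\nu_j\|_1^2/n\le4\cdot4^{-j}.$$

*Score bound.* Let $D_t=v_t-\langle\hat\theta_j,x_t\rangle$, so that $|D_t|\le|\langle\nu_j,x_t\rangle|+b\le2+b$. Condition on the past and on the contexts and noises of the block. The $Z_t$ are then independent, with $|Z_t|\le\Lambda(|D_t|+b)$ and
$$\mathbb EZ_t=\int_{-2-b}^{2+b}\big(\mathbf 1\{\xi\le D_t\}-\mathbf 1\{\xi\le0\}\big)\,d\xi=D_t.$$
Now $Y_t-\mu_t=(Z_t-D_t)+\eta_t$ and $\Lambda\le CL$. Apply Hoeffding's inequality conditionally to the first part. Apply Bernstein's inequality, with (7), unconditionally to the second. For large $C_1$,
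$$\Big\|\frac1n\sum_t(Y_t-\mu_t)x_t\Big\|_\infty\le C\Lambda\sqrt{\frac Ln}\,\big(\|\nu_j\|_n+b\big)+C\sigma\sqrt{\frac Ln}\le\frac{\lambda_j}2 .$$

*Contraction.* Let $S$ be the support of $\theta_0$ and $\nu=\nu_{j+1}$. Comparing the Lasso objective at $\hat\theta_{j+1}$ and $\theta_0$ gives
$$\|\nu\|_n^2\le\lambda_j\big(3\|\nu_S\|_1-\|\nu_{S^c}\|_1\big).$$
Thus $\nu\in\mathcal C$, and by (13),
$$\|\nu\|_\Sigma\le C\lambda_j\sqrt s/\phi\le CC_1C_0^{-1/2}2^{-j}.$$
Choosing $C_0$ large after $C_1$ proves (12) for $j+1$.

By (12) and (13), $\|\hat\theta_J-\theta_0\|_1\le4b\sqrt s/\phi$. Keeping the $s$ largest entries gives a best $s$-sparse approximation in $\ell_1$, so it at most doubles this error. Theorem 1 now applies with sparsity $2s$, $\alpha=1/T$ and $\kappa\le12sb/\phi$. With $q=q_F(1)$,
$$\min\{\kappa/q,\sqrt{\kappa T}\}\le1+\frac{\kappa}{\max\{q,1/T\}}\le\frac{CLs}{\phi}\Big(1+\frac{\sigma}{\max\{q,1/T\}}\Big).$$
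All failure events together have probability at most $C/T$ and contribute at most $CL$. ∎

## Appendix C Proof of Theorem 3(i)

### C.1 Proof of Lemma 3

Let $\Gamma=C\sqrt{m\log d}$ with $C$ large. There is a matrix $B\in\{\pm1\}^{n\times m}$, with rows $B_j$, such that:

- $\|B\|_{\rm op}\le C\sqrt n$;
- every submatrix of at most $m$ rows has operator norm at most $\Gamma$;
- $|\langle B_j,B_{j'}\rangle|\le\Gamma$ whenever $j\ne j'$.

A random sign matrix has these properties with positive probability. Indeed, a $k\times m$ random sign matrix has norm at most $C(\sqrt k+\sqrt m+z)$ with probability at least $1-2e^{-z^2}$ (Vershynin, 2018, Theorem 4.4.5), and there are at most $d^m$ sets of $m$ rows. The third property follows from Hoeffding's inequality.

Put $\gamma=1/(18\Gamma)$ and $\Delta=1/(76\Gamma)$. Split the coordinates into blocks of sizes $1$, $m$, $n$ and $d-1-m-n$. Define
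$$x^{(j)}=\big(1,\ B_j,\ \gamma(me_j-BB_j),\ 0\big),\qquad \theta_A=\Big(\frac34,\ \frac\Delta mB^\top\mathbf 1_A,\ \frac{\Delta}{\gamma m}\mathbf 1_A,\ 0\Big).$$

A neutral context is $(\chi_0,\ \chi_1,\ -\gamma B\chi_1,\ \chi_3)$. Here $\chi_0,\chi_1,\chi_3$ have independent random sign entries, except that $\chi_1$ is reset to zero if $\|B\chi_1\|_\infty>\Gamma$. By Hoeffding's inequality, the reset has probability at most $1/(2m)$. All contexts lie in $[-1,1]^d$; note that the $j$th entry of $me_j-BB_j$ is zero.

For $\nu=(\nu_0,\nu_1,\nu_2,\nu_3)$, put $\tilde\nu=\nu_1-\gamma B^\top\nu_2$. Then
$$\langle\nu,x^{(j)}\rangle=\nu_0+\langle B_j,\tilde\nu\rangle+\gamma m\,\nu_{2,j},\qquad \langle\nu,x^{\rm neutral}\rangle=\chi_0\nu_0+\langle\chi_1,\tilde\nu\rangle+\langle\chi_3,\nu_3\rangle. \tag{14}$$

*Mean values and feasibility.* For $\nu=\theta_A$ we have $\tilde\nu=0$, so (14) gives the asserted mean values. Also $\|\theta_A\|_0\le1+2m\le s$. Since $\|B^\top\mathbf 1_A\|_1\le\sqrt m\cdot\Gamma\sqrt m$,
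$$\|\theta_A\|_1\le\tfrac34+\Gamma\Delta+18\Gamma\Delta=1.$$

*Restricted eigenvalue.* The reset removes at most $m\|\tilde\nu\|_2^2/(2m)$ from $\mathbb E\langle\chi_1,\tilde\nu\rangle^2$. So (14) gives
$$2\|\nu\|_\Sigma^2\ge\nu_0^2+\tfrac12\|\tilde\nu\|_2^2+\|\nu_3\|_2^2+\tfrac1n\|\nu_0\mathbf 1+B\tilde\nu+\gamma m\nu_2\|_2^2 .$$
Hence $|\nu_0|$, $\|\tilde\nu\|_2$ and $\|\nu_3\|_2$ are each at most $2\|\nu\|_\Sigma$. By the triangle inequality,
$$\|\nu_2\|_2\le\frac{C\sqrt n}{\gamma m}\|\nu\|_\Sigma\le C\sqrt{K\log d}\,\|\nu\|_\Sigma .$$

Now let $\nu\in\mathcal C$. Since $s\le4m$, we have $\|\nu\|_1\le8\sqrt m\|\nu\|_2$. Splitting $\nu_2$ into groups of $m$ entries in decreasing order of magnitude gives
$$\gamma\|B^\top\nu_2\|_2\le\gamma\Gamma\big(\|\nu_2\|_2+\|\nu_2\|_1/\sqrt m\big)\le\tfrac12\|\nu\|_2 .$$
Therefore
$$\|\nu\|_2\le|\nu_0|+\|\tilde\nu\|_2+\tfrac12\|\nu\|_2+\|\nu_2\|_2+\|\nu_3\|_2,$$
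and so $\|\nu\|_2\le C\sqrt{K\log d}\,\|\nu\|_\Sigma$. ∎

### C.2 The cost of testing one type

Write $q'=q_F(1/2)$ and $\pi_0(p)=F(p-3/4)$. The price $g(1/2)+1/4$ shows that $R(3/4)\ge R(1/2)+(1-q')/4$. Also
$$\mathrm{rev}(p;3/4)=\mathrm{rev}(p-1/4;1/2)+(1-\pi_0(p))/4.$$
Thus, for every $p$,
$$\mathrm{gap}(p;3/4)\ge(\pi_0(p)-q')/4. \tag{15}$$

Fix the context sequence and a set $V$ of $\tau$ rounds. Consider a null parameter and an alternative whose mean values on $V$ are $3/4$ and $3/4+\Delta$, with $\Delta\le1/4$. Suppose their mean values agree in all other rounds before $\max V$. Let $G_0$ and $G_1$ be the expected regrets of a policy on $V$ under these two parameters.

**Lemma 5.** *If $\tau q'\le1/80$ and $\tau\Delta\ge1$, then $G_0\ge1/320$ or $G_1\ge\tau\Delta/4$.*

*Proof.* Let $\varrho$ be the null probability of at least one rejection in $V$. By (15), $G_0\ge(\varrho-\tau q')/4$. This settles the case $\varrho\ge1/40$.

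Suppose $\varrho<1/40$. Raising the optimal price by $\Delta$ gives
$$R(3/4+\Delta)\ge R(3/4)+\Delta(1-q_F(3/4))\ge R(3/4)+\Delta/2.$$
For $p\le5$ we have $\mathrm{rev}(p;3/4+\Delta)\le\max\{p,0\}\le R(3/4)+5\pi_0(p)$. Hence
$$\mathrm{gap}(p;3/4+\Delta)\ge\Delta/2-5\pi_0(p).$$
For $p>5$ the right side is negative, so this holds for all $p$.

Run the policy under both parameters with the same noises and the same randomization. Let $N$ be the rank in $V$ of the first null rejection, or $\tau$ if there is none. A sale under the null is also a sale under the alternative. So the first $N$ prices posted in $V$ coincide in the two runs; call them $p_{(1)},\dots,p_{(N)}$.

We have $\mathbb EN\ge(1-\varrho)\tau$ and $\mathbb E\sum_{l\le N}\pi_0(p_{(l)})=\varrho$. Since gaps are nonnegative,
$$G_1\ge(1-\varrho)\tau\Delta/2-5\varrho\ge\tau\Delta/4.\qquad∎$$

### C.3 Summing over types

Let $\Psi'$ be the minimum in Theorem 3(i), and put $K=\lfloor c_0\Psi'/(s\log d)\rfloor$ for a small constant $c_0$. If $K=0$, the claim is trivial. Otherwise $1+m+Km\le d$, and we use the market of Lemma 3.

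Put $\tau=\lceil K/\Delta\rceil$. Then $n\le c_0\Psi'$ and $\tau\le Cc_0\Psi'/\sqrt s$. For small $c_0$, the last three terms of the minimum give, respectively,
$$\phi^2(\Sigma)\ge\phi^2,\qquad \tau q'\le1/80,\qquad 2n\tau\le T.$$

Divide the $n$ types into $m$ groups of size $K$. Independently for each group, put no type in $A$ with probability $1/2$, and otherwise put one uniformly chosen type in $A$.

Fix a type $j$. Its number of appearances is binomial with mean at least the integer $\tau$, so it appears at least $\tau$ times with probability at least $1/2$. Condition on such a context sequence and on the choices in the other groups. Let $V$ consist of the first $\tau$ appearances of $j$.

The group of $j$ has no premium with probability $1/2$, and has its premium at $j$ with probability $1/(2K)$. By Lemma 3, the mean values in these two cases differ only on type $j$. Lemma 5 shows that the conditional Bayes regret on $V$ is at least
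$$\frac{G_0}2+\frac{G_1}{2K}\ge\frac1{640}.$$
The sets $V$ are disjoint for different types. So the Bayes regret is at least $n/1280\ge c\Psi'/\log d$. ∎

## Appendix D Gaussian noise

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $h=\varphi/(1-\Phi)$. For $\sigma\in(0,1]$, put $\ell=\log(e/\sigma)$.

### D.1 Proof of (3)

For $u\in[1/2,1]$ we have $1/4\le R(u)\le g(u)\le5$. With $z=(g(u)-u)/\sigma$, the first-order condition is $h(z)=\sigma/g(u)$. If $z\ge0$, then $g(u)\ge1/2$ and $z\le h(z)\le2$. So $z\le2$ always. It follows that $\varphi(z)\asymp\sigma$ and $|z|\le C\sqrt\ell$.

For $z\le2$, the Mills ratio bounds give
$$c\,\varphi(z)/(1+|z|)\le\Phi(z)\le C\varphi(z).$$
Since $q_F(u)=\Phi(z)$, this proves (3). ∎

### D.2 Proof of Theorem 3(ii)

We first show that, for $0<\Delta\le\min\{\sigma,1/4\}$ and every $p$,
$$\mathrm{gap}(p;3/4)+\mathrm{gap}(p;3/4+\Delta)\ge c\Delta^2/\sigma, \tag{16}$$
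$$\mathrm{kl}\big(\pi_0(p),\,F(p-3/4-\Delta)\big)\le C\ell\,(\Delta/\sigma)^2\big(\mathrm{gap}(p;3/4)+\sigma\big). \tag{17}$$
Here $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

*Proof of (16).* With $z=(p-u)/\sigma$ and $E=p\,h(z)/\sigma$, we have $\partial_p\mathrm{rev}(p;u)=(1-\Phi(z))(1-E)$. On $(-\infty,3]$, $(\log h)'(z)=h(z)-z\ge c$. Hence $\partial_p\log E\ge c/\sigma$ for $|p-g(u)|\le\sigma/8$. Since $E=1$ at $p=g(u)$ and the revenue is unimodal, integration gives
$$\mathrm{gap}(p;u)\ge c\min\{|p-g(u)|,\sigma\}^2/\sigma .$$
Differentiating the equation $E=1$ gives
$$g'(u)=\frac{(\log h)'(z)}{\sigma/g(u)+(\log h)'(z)}\ge c.$$
So every price is at distance at least $c\Delta$ from one of the two optimal prices, and (16) follows.

*Proof of (17).* Put $z=(p-3/4)/\sigma$ and $\delta=\Delta/\sigma\le1$. If $z\ge0$, data processing bounds the divergence by $\delta^2/2\le\delta^2\Phi(z)$. If $z<0$, bound it by the symmetrized divergence, which is
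$$\big(\Phi(z)-\Phi(z-\delta)\big)\big(\mathrm{logit}\,\Phi(z)-\mathrm{logit}\,\Phi(z-\delta)\big)\le C\delta^2(1+|z|)\varphi(z)\le C\delta^2(1+z^2)\Phi(z).$$
For $z<0$, considering $z^2\le4\ell$ and $z^2>4\ell$ separately gives $(1+z^2)\Phi(z)\le C\ell(\Phi(z)+\sigma)$. Finally, (15) and (3) give $\Phi(z)\le4\,\mathrm{gap}(p;3/4)+C\sigma$. This proves (17).

*The market.* Let $m\in(s/2,s]$ be a power of two. Let $U$ be an $m\times m$ Hadamard matrix whose first column is $\mathbf 1$. A context is a uniformly random row of $U$, called its type, padded with independent random signs. Then $\Sigma=I$.

For $\Delta\le\Delta_0:=1/(4\sqrt m)$ and $y$ uniform on $\{0,1\}^m$, take
$$\theta_y=\tfrac34e_1+\tfrac\Delta mU^\top y,$$
padded with zeros. Then $\|\theta_y\|_1\le3/4+\Delta\sqrt m\le1$, so $\theta_y\in\Omega$. Type $j$ has mean value $3/4+\Delta y_j$.

Since $T\ge5m^2$, each type appears at least $5m$ times with probability at least $1/2$. As in Appendix C.3, it suffices to find $\Delta\le\Delta_0$ and $\tau\le5m$ with $G_0+G_1\ge c/\log(es)$. Fix a small constant $c_1$.

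*Small noise.* If $\sigma\le c_1\Delta_0$, including $\sigma=0$, take $\Delta=\Delta_0$ and $\tau=\lceil1/\Delta\rceil$. By (3), $\tau q'\le1/80$. Lemma 5 gives $G_0+G_1\ge1/320$.

*Larger noise.* Otherwise take $\Delta=c_1\Delta_0<\sigma$, so that $\ell\le C\log(es)$. Take $\tau=\lceil c_2\sigma/(\ell\Delta^2)\rceil$, with $c_2$ small enough that $\tau\le5m$. By the chain rule and (17), the relative entropy between the two transcripts up to round $\max V$ is at most
$$C\ell G_0+C\ell\tau\Delta^2/\sigma\le C\ell G_0+Cc_2+C\Delta\log(e/\Delta)\le C\ell G_0+1/4$$
for small $c_1$ and $c_2$. So either $G_0\ge c/\ell$, or Pinsker's inequality bounds the total variation distance by $1/2$. In the second case, (16) gives
$$G_0+G_1\ge c\tau\Delta^2/\sigma\ge c/\ell .$$
Summing over the $m$ types completes the proof. ∎
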